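# Optimal Transfer from Pre-trained Language Models to Downstream Tasks, With and Without Anchor Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Lee and Ge (2023) proved that a log-linear language model with excess pre-training loss $\epsilon_{\rm KL}$ has downstream classification error at most $288\,\epsilon_{\rm KL}/(\mu p_b^2\Gamma^2)$, provided that it has an accurate "anchor vector". Here $\mu$ measures distribution shift, $p_b$ is the bulk probability and $\Gamma$ is the normalized margin. We improve both the conclusion and the hypothesis. With the same assumptions and classifier, we prove the bound $34\,\epsilon_{\rm KL}/(\mu p_b\Gamma^2)$. With an output bias, we attain the optimal leading constant for small margins. We then remove the anchor assumption on the trained model when the bulk is fixed or chosen by rank. The same rate is achieved by a one-hidden-layer ReLU head whose width, for each task, is polynomial in the vocabulary size and linear in the range of the logits. For a fixed bulk, we determine the worst-case degree of this polynomial up to an additive one.

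## 1 Introduction

A language model is trained to predict words, but its representations are often used to classify text. Wu et al. [2023] explained this transfer for tasks given by a small ReLU network on the logits of $k$ words. Softmax ignores a common shift of the logits, so they measure logits against an *anchor vector*, whose inner product with the representation approximates the log partition function of a set of "bulk" words. If the approximation error is below $\Gamma/8$, their main theorem gives

$$\epsilon_{\rm CLS}\le \frac{288\,\epsilon_{\rm KL}}{\mu\,p_b^2\,\Gamma^2}.\tag{1}$$

They give no matching lower bound. Moreover, a small pre-training loss does not imply that the trained model has an anchor, and their experiments find only poor anchors in some models. This leads to our question:

> *What is the **best** downstream guarantee that follows from the pre-training loss, and what does it cost to obtain it **without** an accurate anchor?*

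### 1.1 Our contributions

**The optimal rate.** We replace $288/p_b^2$ in (1) by $34/p_b$. Let $\Lambda$ be the normalized margin minus the anchor errors of the ground-truth and trained models. Whenever $\Lambda>0$, a head with $k$ neurons and an output bias has error at most

$$\frac{(5+\sqrt2\,\Lambda)\,\epsilon_{\rm KL}}{\mu\,p_b\,\Lambda^2}.$$

No function of the representation can improve the constant $5$ or the exponents, and the condition $\Lambda>0$ is sharp when the bulk is arbitrary.

**Transfer without an anchor.** Suppose that the bulk is a fixed subset of the $n$ words and that the trained model has an arbitrarily large anchor error $\varepsilon$. The bound $34\,\epsilon_{\rm KL}/(\mu p_b\Gamma^2)$ is still achieved by a one-hidden-layer ReLU head of width

$$O\big(n^m(\varepsilon+\log n)\big),\qquad m\le\min\big\{k-1,\ \lceil 2\sqrt{\varepsilon/\Gamma}\,\rceil\big\},$$

where the implicit constant depends on the task. In particular, the zero vector can serve as the anchor. Polynomial width also suffices when the bulk is formed by deleting the most likely words.

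**The necessary width.** We construct instances with zero excess loss that need width $\Omega(n^{k-2})$, where $k=\Theta(\sqrt{\varepsilon/\Gamma})$. So, for a fixed bulk, an accurate anchor is what keeps the head narrow, while the error rate can be had without it.

Section 3 gives the lower bounds and Section 4 gives the main theorem. All proofs are in the appendices.

### 1.2 Related works

**Guarantees from the pre-training loss:** The model, the anchor vector and the plan of charging each mistake to the KL divergence at that context are due to Wu et al. [2023]. To our knowledge, (1) is the best previous bound in this model. Saunshi et al. [2021] bound the loss of linear classifiers on sentence-completion tasks, with a square-root dependence on the excess loss. Wang [2026] bounds the excess risk of linear probes under compatibility conditions between labels and token embeddings. Nielsen et al. [2026] bound squared logit distance by KL divergence when *every* word has probability at least $\tau$, losing a factor of order $\tau^{-1}\log^2\tau$. We need no such lower bound on probabilities.

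**Partition functions:** Arora et al. [2016] show that the partition function is nearly constant for isotropic random word vectors. Andreas et al. [2015] study models that are trained to have this property. We ask what can be done when the log partition function is not even close to linear.

**Sign representation and shallow networks:** We borrow three ideas from the study of threshold functions. The link between sign changes, degree and parity goes back to Minsky and Papert [1969]. Clearing a positive denominator is the method of Beigel et al. [1995]. Hiding the relevant variables among many others is in the spirit of Krause and Pudlák [1997]. Safran et al. [2023] prove width lower bounds for the related problem of approximating the maximum function.

## 2 Problem setup

**Notations.** We write $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{t,0\}$ and $\phi(t)=e^t-1-t\ge0$. The all-ones vector is $\mathbf 1$. For positive distributions on $[n]$,

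$$D_{\rm KL}(p^*\|p)=\sum_l p_l^*\,\phi\big(\log(p_l/p_l^*)\big).\tag{2}$$

**Ground-truth and student models.** A context $x$ is a word sequence with one position hidden. The ground-truth model and the student predict the hidden word by

$$p_j^*(x)\propto e^{\langle h^*(x),v_j^*\rangle},\qquad p_j(x)\propto e^{\langle h(x),v_j\rangle},\qquad j\in[n].$$

The maps $h^*,h$ and their dimensions are arbitrary. The excess pre-training loss is $\epsilon_{\rm KL}=\mathbb E_{x\sim\mathcal D_{pre}}D_{\rm KL}(p^*(x)\|p(x))$. We often omit $x$.

**Bulk and anchors.** Each context has a nonempty bulk $B(x)\subseteq[n]$. Given any vector $v_0$, put

$$y_j=\langle h,v_j-v_0\rangle,\qquad P=\sum_{l\in B}p_l,\qquad \eta=\log\sum_{l\in B}e^{y_l}.$$

Thus $\eta$ is the error made when $\langle h,v_0\rangle$ is used to estimate the log bulk partition function, and

$$y_j=\log(p_j/P)+\eta.\tag{3}$$

Define $y^*,P^*,\eta^*$ in the same way from a vector $v_0^*$. The *anchor errors* $\varepsilon$ and $\varepsilon^*$ are upper bounds for $|\eta|$ and $|\eta^*|$ on the support of the downstream distribution $\mathcal D_{DS}$.

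Every table of vectors $y(x)\in\mathbb R^n$ arises from some model: take $h=y$, $v_0=0$, and the standard basis as the $v_j$. In examples we may therefore prescribe $p(x)$ and $\eta(x)$ freely.

**Downstream task.** For $a,b\in\mathbb R^k$, let

$$F(y)=\sum_{j=1}^k a_j\sigma(y_j-b_j).$$

The label of $x$ is $\chi(x)=\operatorname{sign}F(y^*(x))$. A *head* is any real function $f$ of $h(x)$. Its error is $\epsilon_{\rm CLS}(f)=\Pr_{\mathcal D_{DS}}[\chi f\le0]$, so ties count as mistakes. A *ReLU head of width $N$* is a constant plus a linear combination of $N$ ReLUs of affine functions of $h(x)$.

We keep the following assumptions of Wu et al. An *instance* is a choice of models, bulk, task and distributions that satisfies them.

**Assumption 1 (Coverage).** *$\mathcal D_{pre}\ge\mu\,\mathcal D_{DS}$ for some $\mu\in(0,1]$.*

**Assumption 2 (Margin).** *$|F(y^*)|\ge\gamma>0$ on the support of $\mathcal D_{DS}$.*

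**Assumption 3 (Bulk).** *$B\cap[k]=\emptyset$ and $P^*\ge p_b>0$ on the support of $\mathcal D_{DS}$.*

The normalized margin is $\Gamma=\gamma/(k\|a\|_\infty)$. Wu et al. prove (1) for the head $F(y)$ when, in addition, $\varepsilon=\varepsilon^*$ and

$$\min_j b_j\ge\varepsilon^*-\log(4k),\qquad 8\varepsilon^*<\Gamma<6.\tag{4}$$

## 3 Cases when every head, or every narrow head, must fail

### 3.1 Opposite labels can share a representation

A student can give the same representation to a positive and a negative context. The next theorem shows how little pre-training loss this costs.

**Theorem 1.** *Fix $a$ with entries of both signs, $b$, $\mu$, $\zeta>0$ and $p_b<1/(1+\sum_je^{b_j})$. Put*

$$\alpha=\Big|\sum_ja_j\Big|,\qquad V_0=\sum_ja_j^2e^{-b_j}+\alpha^2,\qquad g_0=\gamma-\alpha(\varepsilon+\varepsilon^*).$$

*Suppose that $\gamma+\varepsilon+\varepsilon^*$ is sufficiently small and $g_0\ge0$. Then for every $\beta\in(0,1/2]$ there is an instance in which every head has error at least $\beta$, and*

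$$\epsilon_{\rm KL}\le(1+\zeta)\,\beta\,\mu\,p_b\,g_0^2/V_0 .$$

The proof is in Appendix A. The case $g_0=0$ shows that anchor errors comparable to the margin can rule out transfer altogether. When $\varepsilon>0$, the example uses a bulk that varies with the context in a way the student cannot see. Some restriction on the bulk is therefore needed to remove the student's anchor.

### 3.2 Inaccurate anchors require wide heads

With a fixed bulk, the representation determines $\eta$. A narrow ReLU head may still be unable to use this information.

**Theorem 2.** *Let $k\ge3$ and $0<\varepsilon\le1$. There is a task with $\Gamma=\varepsilon e^{-\varepsilon}/(2k^2)$, satisfying (4) with $\varepsilon^*=0$, that has the following property. For every $n\ge2k$ there is an instance with bulk $[n]\setminus[k]$, student anchor error $\varepsilon$, $\mu=1$, $p_b=1/4$ and $\epsilon_{\rm KL}=0$, in which every ReLU head of width at most*

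$$\frac1{2k}\binom{n-k}{k-2}$$

*has error at least $2^{-k}$.*

The weights of the head are unrestricted. The proof is in Appendix B.

## 4 Optimal performance transfer with and without anchor vectors

### 4.1 Sensitivity of the task

Our bounds depend on the task through

$$A=\max\Big\{\sum_{a_j>0}a_j,\ \sum_{a_j<0}|a_j|\Big\},\qquad V=e^{\varepsilon^*}\sum_ja_j^2e^{-b_j}+A^2,\qquad \Psi(g)=\frac{2V}{g^2}+\frac{2A}{g}.$$

The first term of $V$ measures sensitivity to the words of interest, and the second measures sensitivity to the bulk. Every subset sum of the $a_j$ lies in $[-A,A]$, so

$$|F(y+s\mathbf 1)-F(y)|\le A|s|\qquad\text{for all } y,s.\tag{5}$$

### 4.2 Main theorem and interpretations

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(a) If $g:=\gamma-A(\varepsilon+\varepsilon^*)>0$, then*

$$\epsilon_{\rm CLS}(F(y))\le\Psi(g)\,\frac{\epsilon_{\rm KL}}{\mu p_b},$$

*and there is a constant $t$ such that*

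$$\epsilon_{\rm CLS}(F(y)-t)\le\Big(\frac V{g^2}+\frac{\sqrt2A}{g}\Big)\frac{\epsilon_{\rm KL}}{\mu p_b}.$$

*(b) Let $B$ be independent of $x$, and let $\xi>0$ satisfy $g:=\gamma-A\varepsilon^*-\xi>0$. Whatever the value of $\varepsilon$, there is a ReLU head with error at most $\Psi(g)\,\epsilon_{\rm KL}/(\mu p_b)$ and width at most*

$$C\,n^m(\varepsilon+\log n),\qquad m=\min\Big\{k-1,\ \Big\lceil\sqrt{\varepsilon\|a\|_1/(2\xi)}\,\Big\rceil\Big\}.$$

*The constant $C$ depends only on $a,b,\gamma,\varepsilon^*,\xi,p_b$.*

*(c) Suppose instead that $B(x)$ is obtained from $[n]\setminus[k]$ by deleting the $K$ words that the student finds most likely. Then (b) holds with some $C$ and $m$ that depend only on $a,b,\gamma,\varepsilon^*,\xi,p_b,K$.*

In the parameters of Wu et al., this reads as follows.

**Corollary 1.** *Suppose that Assumptions 1–3 hold and $\min_jb_j\ge\varepsilon^*-\log(4k)$.*

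*(i) If $\Lambda:=\Gamma-\varepsilon-\varepsilon^*>0$, some head $F(y)-t$ has error at most $(5+\sqrt2\Lambda)\,\epsilon_{\rm KL}/(\mu p_b\Lambda^2)$.*

*(ii) If (4) holds and $\varepsilon=\varepsilon^*$, the head $F(y)$ satisfies*

$$\epsilon_{\rm CLS}\le\frac{34\,\epsilon_{\rm KL}}{\mu\,p_b\,\Gamma^2}.\tag{6}$$

*(iii) If (4) holds and the bulk is as in Theorem 3(b) or (c), the corresponding head with $\xi=\gamma/8$ satisfies (6) for every $\varepsilon$. In case (b), $m\le\min\{k-1,\lceil2\sqrt{\varepsilon/\Gamma}\rceil\}$.*

Both statements are proved in Appendix C. We now compare them with the lower bounds.

**The constant 5 is optimal.** In Theorem 1, take $a=(1,\dots,1,-1)$, any $p_b<4/5$, and all $b_j$ equal to a number $b_0$ slightly above $-\log(4k)$. Then

$$\frac{V_0}{g_0^2}=\frac{e^{-b_0}/k+(1-2/k)^2}{\big(\Gamma-(1-2/k)(\varepsilon+\varepsilon^*)\big)^2}.$$

Fix the ratio $(\varepsilon+\varepsilon^*)/\Gamma<1$. For large $k$ and $b_0$ close to $-\log(4k)$, the quantity $\Lambda^2V_0/g_0^2$ is arbitrarily close to $5$. Letting $\Gamma\to0$ matches Corollary 1(i), even among arbitrary heads. Taking instead $\varepsilon+\varepsilon^*=k\Gamma/(k-2)$ gives error $1/2$ at zero excess loss, so the condition $\Lambda>0$ is sharp as $k\to\infty$.

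**The bound adapts to the task.** Cauchy–Schwarz gives $V\le e^{\varepsilon^*}(1+\sum_je^{b_j})V_0$. With exact anchors and $\gamma\to0$, Theorem 3(a) is therefore within a factor $1+\sum_je^{b_j}$ of optimal for *every* task covered by Theorem 1.

**The student needs no anchor.** If its logits lie in $[-R,R]$, we may take $v_0=0$ and $\varepsilon=R+\log n$. For a fixed bulk, the width is then $O(n^{k-1}(R+\log n))$, which is nearly linear in $n$ for a task with two words of interest. Theorem 2 shows that the exponent cannot be lowered below $k-2$. Its instances have $k=e^{-\varepsilon/2}\sqrt{\varepsilon/(2\Gamma)}$, so the square root in the exponent is also necessary.

**Remark 1.** The proofs work one context at a time. If Assumption 2, Assumption 3 or the anchor bounds fail on a set of downstream probability $\beta$, the error bounds increase by at most $\beta$. For example, suppose we only know $\mathbb E_{\mathcal D_{pre}}\eta^2\le\epsilon_{\rm MSE}$, which is the kind of quantity Wu et al. measure. Then any $\varepsilon>0$ may be used, at an added error of $\epsilon_{\rm MSE}/(\mu\varepsilon^2)$.

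## 5 Conclusions, limitations and future work

We found the optimal transfer rate in the model of Wu et al., together with its leading constant. For a fixed or rank-based bulk, one hidden layer achieves this rate even when the student has no accurate anchor.

Several questions remain. The optimality of the constant concerns small margins. The constant $C$, and the exponent in Theorem 3(c), come from compactness and are not explicit. The width bounds differ by a factor of order $n\log n$, and we do not know whether the linear dependence on $\varepsilon$ is needed. The instances of Theorem 2 have dimension $n$ and contain extremely rare words, so narrower heads may exist under further assumptions. Finally, like (1), our upper bounds show that a good head exists and do not analyze how to train it.

## A Proof of Theorem 1

We use Le Cam's two-point method. Replacing $a$ by $-a$ if necessary, assume $\sum_ja_j=\alpha$. Since $a$ has both signs, there are $u_j>0$ with $\sum_ja_ju_j=0$. Put

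$$\rho=\sqrt{\gamma+\varepsilon+\varepsilon^*},\qquad\lambda=p_be^\rho,\qquad t=g_0/V_0=O(\rho^2).$$

All asymptotics are as $\rho\to0$.

**The student.** There are two contexts $x^s$, $s=\pm1$. At both, let

$$p_j=\lambda e^{b_j+\rho u_j}\ \ (j\le k),\qquad p_{k+1}=\lambda e^{-\varepsilon},\qquad p_{k+2}=\lambda(e^\varepsilon-e^{-\varepsilon}).$$

Omit word $k+2$ if $\varepsilon=0$. A last word receives the remaining mass, which tends to $1-p_b(1+\sum_je^{b_j})>0$. The representation at both contexts is $y=(\log(p_l/\lambda))_l$. Take $B(x^{+1})=\{k+1\}$ and $B(x^{-1})=\{k+1,k+2\}$, so that $\eta(x^s)=-s\varepsilon$.

**The ground truth.** At $x^s$, let $\eta^*=s\varepsilon^*$ and

$$p_j^*=p_j\exp(st\,a_je^{-b_j})\ \ (j\le k),\qquad p_l^*=p_le^{-st\alpha}\ \ (l=k+1,k+2).$$

The last word again takes the remainder. For small $\rho$ we have $P^*\ge p_be^{\rho-\varepsilon-t\alpha}\ge p_b$. By (3),

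$$y_j^*-b_j=\rho u_j+s\big[t(a_je^{-b_j}+\alpha)+\varepsilon+\varepsilon^*\big].$$

The bracket is $O(\rho^2)$, so all neurons are active. Hence $F(y^*)=s[tV_0+\alpha(\varepsilon+\varepsilon^*)]=s\gamma$.

**The loss.** If $t=0$, the two distributions agree. Otherwise the masses they give to the last word differ, up to sign, by

$$t\lambda\Big(\sum_ja_je^{\rho u_j}-e^\varepsilon\alpha\Big)+O(t^2)=o(t).$$

This word therefore contributes $o(t^2)$ to (2). Since $\phi(\delta)\sim\delta^2/2$ as $\delta\to0$,

$$D_{\rm KL}(p^*\|p)=(1+o(1))\frac{p_bt^2}{2}\Big(\sum_ja_j^2e^{-b_j}+\alpha^2\Big)=(1+o(1))\frac{p_bg_0^2}{2V_0}.$$

Add a context $x^0$ with the same ground truth and bulk as $x^{+1}$, at which $p=p^*$ and $\eta=0$. Let $\mathcal D_{DS}$ put mass $\beta$ on each of $x^{\pm1}$ and the rest on $x^0$. Let $\mathcal D_{pre}$ put mass $\mu\beta$ on each of $x^{\pm1}$ and the rest on $x^0$. This gives Assumption 1 and the claimed loss. Every head errs on at least one of $x^{\pm1}$. $\square$

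## B Proof of Theorem 2

We make the label a parity of $m=k-1$ bulk logits whose positions are random.

**The task.** Put $\gamma=\varepsilon e^{-\varepsilon}/k$. Since $(1-e^{-2\varepsilon})/2>\varepsilon e^{-\varepsilon}$, we can choose $\theta\in(0,\varepsilon)$ with $\gamma_0:=(1-e^{-2\theta})/(2m)>\gamma$. Define

$$\eta_q=\log\frac{(m-q)e^{-\theta}+qe^\theta}{m}\in[-\theta,\theta],\qquad q=0,\dots,m.$$

Consecutive values differ by at least $(e^\theta-e^{-\theta})/(me^\theta)=2\gamma_0$. Let $c_0=-\infty$, $c_q=(\eta_{q-1}+\eta_q)/2$ for $1\le q\le m$, and $c_k=\eta_m+\gamma_0$. Define

$$\psi(s)=(-1)^q\operatorname{dist}(s,\{c_1,\dots,c_k\})\quad\text{for }s\in(c_q,c_{q+1}],\ 0\le q\le m,$$

and $\psi(s)=0$ for $s>c_k$. Then $\psi$ is 1-Lipschitz and $(-1)^q\psi(\eta_q)\ge\gamma_0$.

The slope of $\psi$ jumps by $\pm2$ at the $m$ midpoints of consecutive $c_1,\dots,c_k$, and by $\pm1$ at $c_k$. Thus $\psi(s)=\sum_{j\le k}a_j\sigma(t_j-s)$, with $\|a\|_\infty=2$ and $t_j\le c_k\le5/4<\log4$. Set $b_j=-\log k-t_j$. Then $\Gamma=\gamma/(2k)$ and (4) holds.

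**The models.** A context consists of three independent uniform choices:

- an $m$-element subset $I$ of $B=[n]\setminus[k]$;
- signs $s_l\in\{\pm1\}$ for $l\in I$;
- integers $\omega_l\in[R]$ for $l\in B$, where $R=2^{m-2}\binom{n-k}{m-1}$.

Use this distribution for both pre-training and the downstream task. The student's representation is

$$y_l=\begin{cases}-\log k,&l\le k,\\ \theta s_l-\log m,&l\in I,\\ -L-4\omega_l,&l\in B\setminus I.\end{cases}$$

Let $q$ be the number of positive signs. Take $L$ so large that $0\le\eta-\eta_q\le\min\{\varepsilon-\theta,\gamma_0-\gamma\}$ always holds. Then $|\eta|\le\varepsilon$.

Let $y^*=y-\eta\mathbf 1$. Then $p^*=p$, $\eta^*=0$, and $P^*=e^\eta/(1+e^\eta)>1/4$. Also $F(y^*)=\psi(\eta)$, so the margin is at least $\gamma$ and $\chi=(-1)^q=\prod_{l\in I}(-s_l)$.

**One neuron.** Fix a neuron $\sigma(\langle w,y\rangle+c)$. Call it *useful* for $(I,\omega)$ if

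$$\sum_{s\in\{\pm1\}^I}\chi\,\sigma(\langle w,y\rangle+c)\ne0.$$

Let $J\subseteq B$ consist of $m-1$ indices with the largest $|w_l|$. Then $\Pr[J\subseteq I]=m/\binom{n-k}{m-1}$.

Fix $I$ with $J\not\subseteq I$. Choose $l_0\in J\setminus I$ and distinct $l_1,l_2\in I\setminus J$, so that $|w_{l_1}|,|w_{l_2}|\le|w_{l_0}|$. For each of the $2^{m-2}$ settings of the other signs, the input of the neuron has the form

$$u+\theta(w_{l_1}s_{l_1}+w_{l_2}s_{l_2}).$$

If $|u|\ge2|w_{l_0}|$, the neuron is affine in $(s_{l_1},s_{l_2})$ on these four points, and their contribution to the sum is zero. As $\omega_{l_0}$ varies, $u$ moves in steps of size $4|w_{l_0}|$. So at most one value of $\omega_{l_0}$ gives $|u|<2|w_{l_0}|$. Therefore

$$\Pr[\text{useful}]\le\frac{m}{\binom{n-k}{m-1}}+\frac{2^{m-2}}R=\frac{k}{\binom{n-k}{k-2}}.$$

**The head.** For a head $f$ of the stated width, a union bound shows that with probability at least $1/2$ no neuron is useful. In that case $\sum_s\chi f=0$, so $\chi f\le0$ for at least one of the $2^m$ sign patterns. The error is at least $2^{-m-1}=2^{-k}$. $\square$

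## C Proof of main theorem

For a context in the downstream support, define

$$\kappa=\frac{D_{\rm KL}(p^*\|p)}{p_b},\qquad \Delta=\big|F\big(y-(\eta-\eta^*)\mathbf 1\big)-F(y^*)\big|.$$

Assumption 1 gives

$$\mathbb E_{\mathcal D_{DS}}\,\kappa\le\epsilon_{\rm KL}/(\mu p_b).\tag{7}$$

The next lemma, proved in Appendix D, works directly with the KL divergence. It avoids Pinsker's inequality, which is the source of the second factor $p_b$ in (1).

**Lemma 1.** *For every $g>0$, we have $\min\{1,\Delta^2/g^2\}\le\Psi(g)\,\kappa$. Moreover, $P\ge p_be^{-1-\kappa}$.*

### C.1 Accurate anchors: part (a)

By the margin assumption and (5), $\chi F(y)\ge g-\Delta$. A mistake of $F(y)$ thus forces $\Delta\ge g$, and hence $\Psi(g)\kappa\ge1$. Markov's inequality and (7) give the first bound.

Now draw $t$ from the triangular density $(g-|t|)/g^2$ on $[-g,g]$. A mistake of $F(y)-t$ forces $\chi t\ge g-\Delta$. At distance $r$ from either endpoint, the density is at most $r/g^2$. So the probability over $t$ of a mistake at a given context is at most

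$$\min\{1,\Delta^2/(2g^2)\}\le\Psi(\sqrt2g)\,\kappa=\Big(\frac V{g^2}+\frac{\sqrt2A}g\Big)\kappa.$$

Average over contexts using (7), and choose a value of $t$ that does at least as well as the average. $\square$

### C.2 Arbitrary student anchors: parts (b) and (c)

Call a context in the downstream support *good* if $\kappa<1/\Psi(g)$. By (7), the other contexts have probability at most $\Psi(g)\epsilon_{\rm KL}/(\mu p_b)$. It suffices to classify every good context correctly, and we may assume that there is one. In this proof, constants depend only on the parameters allowed in the theorem.

Put $T=(e^{y_j})_{j\le k}$, $S=e^\eta=\sum_{l\in B}e^{y_l}$ and $Z=\sum_{l\le n}e^{y_l}$. Then $F(y-\eta\mathbf 1)=G(T,S)$, where

$$G(T,S)=\sum_{j\le k}a_j\log\max\{1,e^{-b_j}T_j/S\}.$$

The function $G$ is continuous on $[0,\infty)^k\times(0,\infty)$ and invariant under scaling of $(T,S)$.

On a good context, Lemma 1 gives $\Delta<g$ and $P\ge1/M$, where $M=e^{1+1/\Psi(g)}/p_b$. By (5), $\chi G\ge\gamma-\Delta-A\varepsilon^*>\xi$. In particular some term of $G$ is nonzero. With $\tau=\min_je^{b_j}$, we obtain

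$$\chi\,G(T,S)>\xi,\qquad \tau S\le\|T\|_1\le Z\le MS.\tag{8}$$

We will find constants $c,C_1>0$ and $D\ge0$, and a signed sum $Q=\sum_{i\le N}\pm e^{\ell_i}$ with each $\ell_i$ affine in $h$, such that on good contexts

$$N\le C_1n^m,\qquad \chi Q\ge cS^D,\qquad \sum_{i\le N}e^{\ell_i}\le C_1S^D.\tag{9}$$

We will then replace the exponentials by ReLUs.

**Constructing $Q$ for a fixed bulk.** We use two lemmas, proved in Appendix E. A function on a subset of $\mathbb R$ *has $q$ alternations* if it takes nonzero values of alternating signs at some $q+1$ increasing points.

**Lemma 2.** *For each $T$, the function $G(T,\cdot)$ has at most $k-1$ alternations. If it has $q\ge1$ alternations on $\{S:|\log S|\le E,\ |G(T,S)|\ge\xi\}$, then $2\xi(q-1)^2<E\|a\|_1$.*

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^k\times\mathbb R$ be compact and let $s:\mathcal K\to\{\pm1\}$ be continuous. Suppose that each $s(T,\cdot)$ has at most $m$ alternations. Then some polynomial $Q_0(T,S)$, of degree at most $m$ in $S$, satisfies $sQ_0\ge1$ on $\mathcal K$.*

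Suppose first that $m=k-1$. By Lemma 2, we can apply Lemma 3 to $s=\operatorname{sign}G$ on

$$\mathcal K=\{(T,S):T\ge0,\ \|T\|_1=1,\ 1/M\le S\le1/\tau,\ |G|\ge\xi\}.$$

Let $D$ be the total degree of $Q_0$, and put

$$Q(T,S)=\|T\|_1^D\,Q_0\big(T/\|T\|_1,\ S/\|T\|_1\big).$$

Since $\|T\|_1=\sum_jT_j$, this is a homogeneous polynomial of degree $D$, and its degree in $S$ is at most $m$. On good contexts, (8) gives $\chi Q\ge\tau^DS^D$, and every monomial of degree $D$ in $(T,S)$ is at most $M^DS^D$. Expanding each power $S^q$ into at most $n^q$ exponentials proves (9).

Suppose next that $m<k-1$. Then $\varepsilon\le E:=2\xi m^2/\|a\|_1$. By Lemma 2, we can apply Lemma 3 to $s=\operatorname{sign}G$ on

$$\mathcal K=\{(T,S):T\ge0,\ |\log S|\le E,\ \|T\|_1\le MS,\ |G|\ge\xi\}.$$

This compact set contains $(T,S)$ for every good context. Expanding $Q=Q_0$ as before proves (9) with $D=0$.

There are only $k$ possible values of $m$, and for a given $m$ neither set depends on $n$ or $\varepsilon$. So the constants are independent of $n$ and $\varepsilon$.

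**Constructing $Q$ for a rank-based bulk.** Let $u=(p_j)_{j\le k}$. Let $z_1\ge z_2\ge\cdots$ be the student's other probabilities, padded with zeros. Then $P=1-\sum_ju_j-\sum_{i\le K}z_i$. On good contexts, $(u,z)$ lies in

$$\mathcal X=\Big\{(u,z):u\ge0,\ z_1\ge z_2\ge\dots\ge0,\ \sum_ju_j+\sum_iz_i\le1,\ P(u,z)\ge1/M\Big\}.$$

This set does not depend on $n$ and is compact in the product topology. The function $G(u,P)$ is continuous on it, and equals $G(T,S)$ by scale invariance.

We use the classical density of power sums on the ordered simplex (see Ethier and Kurtz [1981]), and recall the argument. For $r\ge2$, the function $\pi_r=\sum_iz_i^r$ is continuous because $z_i\le1/i$. If $z$ and $z'$ first differ at $i$, with $z_i>z_i'$, then

$$\pi_r(z)-\pi_r(z')\ge z_i^r-(z_i')^{r-1}>0\quad\text{for large }r.$$

So the $u_j$ and $\pi_r$ separate points. By the Stone–Weierstrass theorem, a polynomial $Q_0$ in finitely many of them is within $\xi/2$ of $G(u,P)$ on $\mathcal X$.

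Give $u_j$ weight $1$ and $\pi_r$ weight $r$. Let $m=D$ be the weighted degree of $Q_0$, and put $Q=Z^DQ_0$. We have $u_j=e^{y_j}/Z$ and $\pi_r=\sum_{l>k}e^{ry_l}/Z^r$. So $Z^D$ times a monomial of weight at most $D$ expands into at most $n^D$ exponentials, whose sum is at most $Z^D\le M^DS^D$. Also $\chi Q\ge\xi Z^D/2\ge\xi S^D/2$. This proves (9).

**From exponentials to ReLUs.** Put

$$\rho=\frac c{3C_1},\qquad t_0=\log\frac{ce^{-D\varepsilon}}{3N},\qquad t_1=\log(C_1e^{D\varepsilon}).$$

Since $|\log S|\le\varepsilon$, (9) gives $\ell_i\le t_1$ on good contexts.

Let $\varphi$ equal $e^{t_0}$ to the left of $t_0$, and let it interpolate $\exp$ linearly on a grid of mesh $\log(1+\rho)$ that starts at $t_0$ and covers $[t_0,t_1]$. Then $\varphi$ is a constant plus a combination of $O(1+t_1-t_0)=O(\varepsilon+\log n)$ ReLUs, and

$$|\varphi(t)-e^t|\le\rho e^t+e^{t_0}\qquad\text{for all }t\le t_1.$$

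The ReLU head $f=\sum_i\pm\varphi(\ell_i)$ has width $O(n^m(\varepsilon+\log n))$. On good contexts,

$$|f-Q|\le\rho C_1S^D+\tfrac c3e^{-D\varepsilon}\le\tfrac{2c}3S^D.$$

By (9), $\chi f\ge cS^D/3>0$, as required. $\square$

### C.3 Proof of Corollary 1

Let $U=k\|a\|_\infty=\gamma/\Gamma$. Then $A\le\|a\|_1\le U$, and the threshold condition gives $V\le4k\sum_ja_j^2+U^2\le5U^2$. In Theorem 3(a) we have $g\ge U\Lambda$, which proves (i).

In (ii) and (iii), $A\varepsilon^*<\gamma/8$, so $g>3\gamma/4$ in both cases. Using $\Gamma<6$,

$$\Psi(g)\le\frac{160}{9\Gamma^2}+\frac8{3\Gamma}\le\frac{160/9+16}{\Gamma^2}<\frac{34}{\Gamma^2}.$$

Finally, $\xi=\gamma/8$ gives $\varepsilon\|a\|_1/(2\xi)\le4\varepsilon/\Gamma$. $\square$

## D Proof of Lemma 1

Only the first $k$ coordinates of $y$ and $y^*$ matter here. Put $\delta_j=\log(p_j/p_j^*)$ for $j\in[k]$, $\delta=(\delta_j)_{j\in[k]}$, and $\delta_0=\log(P/P^*)$. By (3),

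$$y-(\eta-\eta^*)\mathbf 1=y^*+\delta-\delta_0\mathbf 1.\tag{10}$$

In (2), drop the words outside $[k]\cup B$, and merge the bulk words by the log-sum inequality. This gives

$$\kappa\ge\frac{D_{\rm KL}(p^*\|p)}{P^*}\ge\sum_{j\le k}\frac{p_j^*}{P^*}\phi(\delta_j)+\phi(\delta_0).\tag{11}$$

**Words of interest.** For real $u,w$, let $I$ be the interval between them. Then

$$e^u\phi(w-u)=\int_I|w-s|\,e^s\,ds\ge\tfrac12\big(\sigma(w)-\sigma(u)\big)^2.$$

Indeed, $I\cap[0,\infty)$ has length $|\sigma(w)-\sigma(u)|$ and lies on one side of $w$, and $e^s\ge1$ there.

Apply this with $u=y_j^*-b_j$ and $w=u+\delta_j$, and write $d_j=\sigma(w)-\sigma(u)$. By (3), $p_j^*/P^*\ge e^{b_j-\varepsilon^*}e^u$. So (11) gives $\kappa\ge\kappa_1+\kappa_2$, where

$$\kappa_1=\tfrac12\sum_je^{b_j-\varepsilon^*}d_j^2,\qquad\kappa_2=\phi(\delta_0).$$

By Cauchy–Schwarz,

$$|F(y^*+\delta)-F(y^*)|=\Big|\sum_ja_jd_j\Big|\le\sqrt{2(V-A^2)\kappa_1}.\tag{12}$$

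**The bulk.** We claim that

$$|\delta_0|\le\sqrt{2\kappa_2}+\kappa_2.\tag{13}$$

For $\delta_0\ge0$, this follows from $\phi(\delta_0)\ge\delta_0^2/2$. For $\delta_0=-t<0$, we have $t-\kappa_2=1-e^{-t}$ and

$$\kappa_2=\int_0^t(1-e^{-s})\,ds\ge\int_0^t(1-e^{-s})e^{-s}\,ds=\tfrac12(1-e^{-t})^2,$$

which proves the claim.

**Combining the two.** By (5), (10), (12), (13) and Cauchy–Schwarz,

$$\Delta\le\sqrt{2(V-A^2)\kappa_1}+A\sqrt{2\kappa_2}+A\kappa_2\le\sqrt{2V\kappa}+A\kappa.$$

Put $r=\min\{\Delta,g\}$. Then

$$r^2\le r\sqrt{2V\kappa}+gA\kappa\le r^2/2+V\kappa+gA\kappa,$$

which rearranges to $r^2/g^2\le\Psi(g)\kappa$.

Finally, $\kappa\ge\phi(\delta_0)\ge-1-\delta_0$, so $P=P^*e^{\delta_0}\ge p_be^{-1-\kappa}$. $\square$

## E Detailed proofs of auxiliary lemmas

*Proof of Lemma 2.* The function

$$\psi(s)=G(T,e^s)=\sum_{j:T_j>0}a_j\sigma(\log T_j-b_j-s)$$

is piecewise linear with at most $k$ kinks, and it vanishes for large $s$. The total variation of its slope is at most $\|a\|_1$.

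Suppose that $\psi$ alternates at $s_0<\dots<s_q$. Choose $s_{q+1}>s_q$ beyond all kinks, so that $\psi(s_{q+1})=0$. The increments $\psi(s_i)-\psi(s_{i-1})$, $1\le i\le q+1$, are nonzero and alternate in sign. So the $q+1$ intervals contain nonzero slopes of alternating signs, and these are followed by slope zero. This requires $q+1$ kinks, which gives $q\le k-1$.

Suppose in addition that $q\ge1$, and that $|s_i|\le E$ and $|\psi(s_i)|\ge\xi$ for $i\le q$. For $1\le i\le q$, the slope in the $i$-th interval can be chosen with magnitude $\beta_i\ge2\xi/(s_i-s_{i-1})$. Comparing with the total variation and using Cauchy–Schwarz,

$$\|a\|_1\ge\sum_{i=1}^{q-1}(\beta_i+\beta_{i+1})+\beta_q>2\sum_{i=2}^q\beta_i\ge\frac{4\xi(q-1)^2}{2E}.\qquad\square$$

*Proof of Lemma 3.* Let $\mathcal K'$ be the projection of $\mathcal K$ to $\mathbb R^k$, and fix $T\in\mathcal K'$. The positive and negative parts of the fiber over $T$ are disjoint compact sets. The fiber therefore splits into at most $m+1$ consecutive blocks of constant sign, separated by gaps. Placing one root in each gap gives a polynomial $q_T(S)$ of degree at most $m$ with $s\,q_T>0$ on this fiber.

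The set of $T'$ on whose fiber this strict inequality fails is the projection of a compact set, and it does not contain $T$. Hence $q_T$ works on a neighborhood of $T$. Cover $\mathcal K'$ by finitely many such neighborhoods, with polynomials $q_i$, and take a continuous partition of unity $\theta_i$ subordinate to the cover. Then

$$s(T,S)\sum_i\theta_i(T)\,q_i(S)$$

is continuous and positive on $\mathcal K$, so its minimum is positive. By the Weierstrass theorem, we can replace each $\theta_i$ by a polynomial and keep the minimum positive. Rescaling gives $Q_0$. $\square$
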